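\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accelerated conditional gradient methods for nondegenerate convex composite problems on Stiefel, Grassmann and positively curved manifolds}
\author{Claude}
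\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Riemannian conditional gradient subproblems are needed to minimize $f+g$, where both terms are geodesically convex, $f$ is smooth, and the retraction is the exponential map. We work on a convex set whose diameter is at most the curvature scale. We assume that near-optimal points stay away from its boundary and that the gradient of $f$ is nondegenerate at these points. Under these conditions, $\widetilde{\mathcal O}(1/\sqrt\epsilon)$ subproblems give an $\epsilon$-optimal point on every manifold of positive sectional curvature, on Grassmann manifolds, and on Stiefel manifolds with the canonical metric. Under quadratic growth, the number is polylogarithmic in $1/\epsilon$. The bounds do not depend on the dimension in the first case, nor on the number of rows in the other two. Neither $g$ nor the feasible set has to be strongly convex. In high-dimensional Euclidean space, deterministic methods need $\Omega(1/\epsilon)$ subproblems even with an interior solution and a nonvanishing gradient.
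\end{abstract}

\section{Introduction}

The conditional gradient (CG) method of Frank and Wolfe~\cite{FW} replaces projections by linear minimizations. For a composite objective $F=f+g$, the corresponding subproblem minimizes a linear function plus $g$, with no proximal term. The price is a slow rate. In Euclidean spaces of high dimension, $\Omega(1/\epsilon)$ subproblems are needed to reach accuracy $\epsilon$, even if $f$ is strongly convex~\cite{Jaggi,Lan}. Sliding techniques~\cite{LanZhou} save gradients, but not subproblems.

Faster dimension-free rates are known when the feasible set is strongly convex and either the gradient does not vanish~\cite{LP} or the objective is strongly convex~\cite{GH}. The momentum method of Li et al.~\cite{Li} is accelerated on certain active norm-ball constraints, and the recent method of Chen and Xu~\cite{ChenXu} uses a strongly convex regularizer. A smooth feasible set, in contrast, does not help~\cite{GL,Pokutta}.

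On Riemannian manifolds, Weber and Sra~\cite{WS} obtained the rate $\mathcal O(1/k)$, and Scieur et al.~\cite{Scieur} proved linear convergence on suitably strongly convex sets. Chen and Fukuda~\cite{CF} extended the $\mathcal O(1/k)$ rate to composite problems and ran experiments on spheres and Stiefel manifolds. They also proposed a momentum variant, and left the analysis of acceleration open. Accelerated Riemannian methods exist when the problem is unconstrained or projections are available~\cite{KimYang,MRP}. For the CG subproblem with a general convex $g$, the Euclidean lower bound suggests that acceleration should be impossible.

We show that curvature removes this obstruction. We consider geodesically convex problems in nonnegative curvature, with the exponential map, on sets whose diameter is bounded in terms of the curvature and the injectivity radius. We require one of the following conditions at near-optimal points:
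\begin{itemize}
\item the sectional curvature is bounded below by a positive constant, and $\|\grad f\|$ is bounded away from zero;
\item the manifold is a Grassmann manifold or a canonical Stiefel manifold of $n\times p$ matrices $Y$, with $n\ge 2p$, and the smallest singular value of $(I-YY^T)\grad f(Y)$ is bounded away from zero.
\end{itemize}
Then $\widetilde{\mathcal O}(1/\sqrt\epsilon)$ subproblems suffice, and polylogarithmically many suffice under quadratic growth (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Here $\widetilde{\mathcal O}$ hides logarithmic factors. The bounds are dimension-free in the first case. In the second, they are polynomial in $p$ and independent of $n$. All subproblems are based at feasible points if near-optimal points stay away from the boundary, or if $g=0$ and the set satisfies an inner ball condition. For other sets, we need base points slightly outside the feasible set.

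The idea is to base the subproblem at a point obtained from the iterate by a gradient \emph{ascent} step. Seen from the iterate, a linear function at that point is a linear function plus a nonnegative curvature term. This term acts as a proximal term in all but a few directions. We handle the remaining directions by space dilation, without having to identify them.

Several tools are borrowed. We use the dual view of CG methods~\cite{Bach}, fully corrective steps~\cite{Holloway}, and Jensen's inequality for Riemannian means~\cite{Karcher,Kendall}. Space dilation is due to Shor~\cite{Shor}, and our count of its steps is in the spirit of the rescaled perceptron~\cite{DV}. The outer loop is an inertial proximal method~\cite{Alvarez}, used as in the Catalyst scheme~\cite{Catalyst}.

Section~\ref{sec:pre} collects the geometric facts. Section~\ref{sec:method} states the assumptions and the basic step, which is analyzed in Section~\ref{sec:conv}. Section~\ref{sec:acc} gives the accelerated method and the main theorem. Section~\ref{sec:ex} treats specific manifolds and the Euclidean comparison, and Section~\ref{sec:end} lists open questions.

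\section{Preliminaries}\label{sec:pre}

Let $\M$ be a complete Riemannian manifold with sectional curvature in $[0,K]$. Fix $D>0$ such that
\begin{equation}\label{eq:D}
D\le K^{-1/2},\qquad 2D<\operatorname{inj}(\M),
\end{equation}
where $\operatorname{inj}$ is the injectivity radius. Convexity always refers to minimizing geodesics. Throughout, $\X\subseteq\U\subset\M$ are nonempty compact convex sets, and $\U$ has diameter at most $D$. We write $\Log_x=\Exp_x^{-1}$. Lipschitz continuity of a vector field is defined through parallel transport.

Let $H_y(z)$ be the Hessian at $y$ of $\frac12\dist^2(\cdot,z)$. The gradient of this function at $y$ is $-\Log_yz$. Since $t\cot t\ge\frac12$ for $0<t\le1.1$, Hessian comparison~\cite{CE} gives
\begin{equation}\label{eq:A}
0\preceq A_y(z):=I-H_y(z)\preceq\tfrac12I\qquad\text{if }\dist(y,z)\le1.1D .
\end{equation}
By Rauch's theorem~\cite{CE}, $\Exp_x$ is $1$-Lipschitz on the tangent ball of radius $D$. As $1/\sin1<\sqrt2$, the same theorem gives
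\begin{equation}\label{eq:lip}
\dist(z,z')\le\|\Log_xz-\Log_xz'\|\le\sqrt2\,\dist(z,z')\qquad\forall x,z,z'\in\U .
\end{equation}

Let $x,y,z\in\U$, $w=\Log_xy$ and $\gamma(t)=\Exp_x(tw)$. Identify the tangent spaces along $\gamma$ by parallel transport. The derivative of $\Log_{\gamma(t)}z$ is $-H_{\gamma(t)}(z)w$. Hence
\begin{equation}\label{eq:id}
\Log_yz=\Log_xz-w+A_{x,y}(z)w,\qquad A_{x,y}(z):=\int_0^1A_{\gamma(t)}(z)\,dt .
\end{equation}
The operator $A_{x,y}(z)$ is symmetric and satisfies $0\preceq A_{x,y}(z)\preceq\frac12I$.

Given points $z_i\in\X$ and probability weights $\pi_i$, their \emph{mean} is the minimizer of $\sum_i\pi_i\dist^2(\cdot,z_i)$ over the intersection of the closed balls of radius $D$ about the $z_i$. This intersection is convex and contains $\X$, and the function is strongly convex on it. So the mean is unique and is determined by the points and weights alone.

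\begin{lemma}[\cite{Karcher,Kendall}]\label{lem:mean}
The mean $b$ belongs to $\X$ and satisfies $\sum_i\pi_i\Log_bz_i=0$. If $g\colon\X\to\R$ is convex and lower semicontinuous, then $g(b)\le\sum_i\pi_ig(z_i)$.
\end{lemma}
\begin{proof}
Let $(b',t')$ minimize $\sum_i\pi_i\big(\dist^2(z,z_i)+(t-g(z_i))^2\big)$ over the closed convex epigraph of $g$. Put $W_i=(\Log_{b'}z_i,\,g(z_i)-t')$ and $W=\sum_i\pi_iW_i$. Optimality gives $\ip{W}{W_i}\le0$ for each $i$, and averaging gives $W=0$. Thus $b'=b$ and $g(b)\le t'=\sum_i\pi_ig(z_i)$.
\end{proof}

The next definition says that a tangent vector has positive curvature against all but $r$ directions. It is verified for specific manifolds in Proposition~\ref{prop:ex}.

\begin{definition}\label{def:reg}
Let $r\ge1$ be an integer, $\sigma>0$ and $y\in\U$. A vector $v\in T_y\M$ is \emph{$(r,\sigma)$-regular} if $v\ne0$ and, along $\gamma(t)=\Exp_y(tv)$, there is a parallel field of subspaces $E_t\ni\dot\gamma(t)$ of dimension at most $r$ such that
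\[
\ip{A_{\gamma(t)}(z)\dot\gamma(t)}{\dot\gamma(t)}\ge\sigma^2\dist^2\big(\Log_{\gamma(t)}z,E_t\big)
\qquad\text{whenever }\gamma(t),z\in\U .
\]
\end{definition}

If $v$ is $(r,\sigma)$-regular, then so is $\dot\gamma(t)$ whenever $\gamma(t)\in\U$. Also, $sv$ is $(r,|s|\sigma)$-regular for $s\ne0$.

\begin{lemma}\label{lem:reg}
Let $x,y\in\U$, and let $w=\Log_xy$ be $(r,\sigma)$-regular with $\sigma\le1$. Then there is a subspace $E\subseteq T_x\M$ of dimension at most $r$ such that
\[
\ip{A_{x,y}(z)w}{w}\ge\frac{\sigma^2}3\dist^2(\Log_xz,E)\qquad\forall z\in\U .
\]
\end{lemma}
\begin{proof}
Work in a parallel frame along $\gamma(t)=\Exp_x(tw)$, so that $E_t=E$ is constant. Let $\Pi$ be the orthogonal projection onto $E^\perp$. Put $u_t=\Log_{\gamma(t)}z$, $A_t=A_{\gamma(t)}(z)$ and $Q=\ip{A_{x,y}(z)w}{w}$.

Since $w\in E$, we have $\Pi\dot u_t=\Pi A_tw$. By \eqref{eq:A}, $\|A_tw\|^2\le\frac12\ip{A_tw}{w}$. The Cauchy--Schwarz inequality therefore gives $\|\Pi u_t-\Pi u_0\|^2\le Q/2$ for $t\in[0,1]$. Hence
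\[
\|\Pi u_0\|^2\le2\int_0^1\|\Pi u_t\|^2dt+Q\le(2\sigma^{-2}+1)Q\le3\sigma^{-2}Q.\qedhere
\]
\end{proof}

\section{Conditional gradient steps with a shifted base point}\label{sec:method}

Our problem is
\begin{equation}\label{eq:prob}
\min_{z\in\X}\ F(z):=f(z)+g(z),
\end{equation}
with optimal value $F^*$ and solution set $\X^*$. For a \emph{base point} $x\in\U$ and a vector $v\in T_x\M$, the \emph{subproblem} returns a solution $z$ of
\begin{equation}\label{eq:sub}
\min_{z\in\X}\ \ip{v}{\Log_xz}+g(z),
\end{equation}
together with $g(z)$. For $\U=\X$, this is the subproblem of~\cite{CF} with the exponential map. We count subproblems, gradients of $f$ and values of $g$. Operations that do not involve $f$, $g$ or $\X$, such as taking a mean, are assumed exact and are not counted.

\begin{assumption}\label{as:1}
The function $g\colon\X\to\R$ is convex and lower semicontinuous. The function $f$ is continuously differentiable near $\X$ and convex on $\X$. On $\X$, its gradient is $L$-Lipschitz and has norm at most $G$.
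\end{assumption}

Fix $\Delta_0>0$ and put $\X_0=\{y\in\X: F(y)\le F^*+\Delta_0\}$. The next assumption plays the role of the nonvanishing gradient condition of~\cite{LP}.

\begin{assumption}\label{as:2}
There are $r$, $\sigma$ and $\beta>0$ such that, for each $y\in\X_0$, every $v\in T_y\M$ with $\|v-\grad f(y)\|\le\beta$ is $(r,\sigma)$-regular.
\end{assumption}

\begin{assumption}\label{as:3}
For some $\rho\in(0,D]$, one of the following holds:
\begin{itemize}
\item[(a)] $\U$ contains the closed ball of radius $\rho$ about each point of $\X_0$;
\item[(b)] $g=0$, and $\X$ is a union of closed balls of radius $\rho$.
\end{itemize}
\end{assumption}

With $\U=\X$, case (a) describes regularized problems whose solutions are interior. With $\U$ containing the $\rho$-neighborhood of $\X$, it puts no condition on the boundary of $\X$ or on the location of the solutions. Case (b) describes smooth constraint sets and allows $\U=\X$.

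The basic step is applied to an auxiliary problem $\min_\X\Phi$, where $\Phi=\varphi+g$. Here $\varphi$ is $\frac18$-strongly convex on $\X$ and has a $\frac12$-Lipschitz gradient. No attempt is made to optimize constants.

\begin{algo}[Shifted CG step]\label{alg:1}\leavevmode

\noindent\textbf{Step 0. Input.} Take $y\in\X$, a bound $\Delta>0$ on $\Phi(y)-\min_\X\Phi$, and parameters $r$ and $\sigma\le1$. Put
\[
R=24\sqrt\Delta,\qquad\delta_1=10^{-9}\sigma,\qquad\delta_2=10^{-9}\sqrt\Delta/D .
\]
Let $N$ be the least positive integer with
\begin{equation}\label{eq:N}
N\ge8/\delta_1,\qquad N\ge8(r+1)\log(1+N/\delta_2^2).
\end{equation}

\noindent\textbf{Step 1. Shift the base point.} Set
\[
x=\Exp_y(\grad\varphi(y)),\qquad w=\Log_xy,\qquad \xi(z)=\Log_xz-w .
\]

\noindent\textbf{Step 2. Solve subproblems at $x$.} Start from $v_1=0$ and $B_1=I$ on $T_x\M$. For $t=1,\dots,N^2$, let $z_t$ solve \eqref{eq:sub} with base point $x$ and vector $-(w+v_t)$. Put $a_t=\xi(z_t)+v_t/2$. If $a_t=0$, go to Step 3. Otherwise, with $\|a\|_t^2=\ip{B_ta}{a}$, set
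\begin{equation}\label{eq:dil}
v_{t+1}=v_t-\frac RN\frac{B_ta_t}{\|a_t\|_t},\qquad
B_{t+1}^{-1}=B_t^{-1}+\frac1N\frac{a_ta_t^T}{\|a_t\|_t^2}.
\end{equation}

\noindent\textbf{Step 3. Combine the answers.} Put $z_0=y$. Over probability weights $\pi$ on $z_0,z_1,\dots$, minimize the convex quadratic function
\begin{equation}\label{eq:model}
m(\pi)=\sum_i\pi_ig(z_i)-\ip{w}{\xi_\pi}+\|\xi_\pi\|^2,\qquad\xi_\pi=\sum_i\pi_i\xi(z_i).
\end{equation}
Return the mean $y^+$ of the $z_i$ with the optimal weights.
\end{algo}

The step uses one gradient of $\varphi$ and one additional value of $g$.

\section{Convergence analysis}\label{sec:conv}

In this section, $y^*$ is the minimizer of $\Phi$ on $\X$, and $\Phi^*=\Phi(y^*)$. We assume
\begin{equation}\label{eq:input}
\Phi(y)-\Phi^*\le\Delta\le D^2/64,\qquad\|\grad\varphi(y)\|\le D/2 .
\end{equation}
In particular, $\Log_yx=\grad\varphi(y)$. Optimality of $y^*$ and convexity of $g$ along geodesics from $y^*$ give
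\begin{equation}\label{eq:opt}
g(z)\ge g(y^*)-\ip{\grad\varphi(y^*)}{\Log_{y^*}z}\qquad\forall z\in\X .
\end{equation}
With the strong convexity of $\varphi$, this yields
\begin{equation}\label{eq:growth}
\dist^2(z,y^*)\le16(\Phi(z)-\Phi^*)\qquad\forall z\in\X .
\end{equation}

The geodesic from $y$ to $y^*$ therefore has length at most $4\sqrt\Delta\le D/2$, and it stays within distance $D$ of $x$. Along it, the field $z\mapsto\Log_zx-\grad\varphi(z)$ is $\frac32$-Lipschitz by \eqref{eq:A}, and it vanishes at $y$. Thus, whether or not $x\in\U$,
\begin{equation}\label{eq:align}
\|\Log_{y^*}x-\grad\varphi(y^*)\|\le6\sqrt\Delta .
\end{equation}
For the rest of the section we also assume $x\in\U$.

\subsection{Analysis of the model}

Neither the set $\Log_x\X$ nor the function $g\circ\Exp_x$ need be convex. The next lemma shows that, at the shifted base point, the convex model \eqref{eq:model} is nevertheless an upper bound for $\Phi$. We write $m(z)$ for the value of \eqref{eq:model} when all the weight is on a point $z\in\X$.

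\begin{lemma}\label{lem:model}
For any finitely many points of $\X$ with weights $\pi$ and mean $b$, and for any $z\in\X$,
\begin{align}
\Phi(b)&\le\varphi(y)+m(\pi),\label{eq:up}\\
\varphi(y)+m(z)&\le\Phi(z)+3\dist^2(y,z).\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Put $w_b=\Log_xb$, $A=\sum_i\pi_iA_{x,b}(z_i)$ and $a=Aw_b$. Apply \eqref{eq:id} along the geodesic from $x$ to $b$, and average over the $z_i$. By Lemma~\ref{lem:mean},
\[
w_b=w+\xi_\pi+a,\qquad\text{that is,}\qquad\xi(b)=\xi_\pi+a .
\]
Since $0\preceq A\preceq\frac12I$, we have $\ip{w_b}{a}\ge2\|a\|^2$. Consequently,
\[
\ip wa\ge\|a\|^2-\ip{\xi_\pi}{a}\ge\tfrac12\|a\|^2-\tfrac12\|\xi_\pi\|^2 .
\]
The parallel transport of $w$ to $y$ is $-\grad\varphi(y)$. So \eqref{eq:id} along the geodesic from $x$ to $y$ gives
\[
\ip{\grad\varphi(y)}{\Log_yb}=-\ip{w}{\xi(b)}-\ip{A_{x,y}(b)w}{w}\le-\ip w{\xi(b)} .
\]
By \eqref{eq:lip}, $\dist(y,b)\le\|\xi(b)\|$. The smoothness of $\varphi$ now yields
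\[
\varphi(b)\le\varphi(y)-\ip w{\xi_\pi}-\ip wa+\tfrac14\|\xi_\pi+a\|^2
\le\varphi(y)-\ip w{\xi_\pi}+\|\xi_\pi\|^2 .
\]
Adding $g(b)\le\sum_i\pi_ig(z_i)$ proves \eqref{eq:up}.

For \eqref{eq:low}, the convexity of $\frac12\dist^2(x,\cdot)$ gives
\[
\ip w{\xi(z)}+\tfrac12\|\xi(z)\|^2=\tfrac12\dist^2(x,z)-\tfrac12\dist^2(x,y)\ge-\ip{\grad\varphi(y)}{\Log_yz}.
\]
Hence $m(z)\le g(z)+\ip{\grad\varphi(y)}{\Log_yz}+\frac32\|\xi(z)\|^2$. The convexity of $\varphi$ and \eqref{eq:lip} complete the proof.
\end{proof}

\subsection{Analysis of the space dilation}

The next lemma is purely Euclidean. Its bound does not involve the dimension, and the subspace $E$ is not known to the algorithm.

\begin{lemma}\label{lem:dil}
Let $\delta_1,\delta_2\in(0,1]$, and let $N$ satisfy \eqref{eq:N}. Let $v_t$ and $B_t$ follow \eqref{eq:dil} from $v_1=0$ and $B_1=I$, with arbitrary nonzero vectors $a_t$. Let $\|v^\circ\|\le R/2$, let $E$ be a subspace of dimension at most $r+1$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Then the inequality
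\begin{equation}\label{eq:margin}
\ip{a_t}{v_t-v^\circ}\ge R\max\{\delta_1\|\Pi a_t\|,\ \delta_2\|a_t\|\}
\end{equation}
fails for some $t\le N^2$.
\end{lemma}
\begin{proof}
Scale so that $R=1$, and put $\alpha=1/N\le1/8$. Suppose that \eqref{eq:margin} holds for all $t\le N^2$. Define
\[
P_t=\ip{B_t^{-1}(v_t-v^\circ)}{v_t-v^\circ},\qquad u_t=\frac{\ip{a_t}{v_t-v^\circ}}{\|a_t\|_t}\in\big(0,\sqrt{P_t}\,\big].
\]
Then $P_1\le\frac14$. If $P_t\le1$, we have
\begin{equation}\label{eq:P}
P_{t+1}=P_t-2\alpha u_t+\alpha^2+\alpha(u_t-\alpha)^2\le P_t-\alpha u_t+2\alpha^2 .
\end{equation}
Call step $t$ \emph{shallow} if $u_t<4\alpha$. While \eqref{eq:P} applies, a shallow step raises $P_t$ by at most $2\alpha^2$. Every other step lowers it by at least $2\alpha^2$.

Suppose that $P_1,\dots,P_j\le1$ for some $j\le N^2$. We bound the number of shallow steps up to time $j$. For $t\le j$, \eqref{eq:margin} gives $\delta_2\|a_t\|\le\|a_t\|_t$. Therefore
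\[
I\preceq B_{j+1}^{-1}\preceq(1+N/\delta_2^2)I .
\]
Let $d_t$ be the determinant of the quadratic form $B_t$ restricted to $E$, in an orthonormal basis. Then $d_1=1$ and $d_{j+1}\ge(1+N/\delta_2^2)^{-(r+1)}$. The Sherman--Morrison formula gives
\[
B_{t+1}=B_t-\frac\alpha{1+\alpha}\frac{B_ta_ta_t^TB_t}{\|a_t\|_t^2},
\qquad
\frac{d_{t+1}}{d_t}=1-\frac\alpha{1+\alpha}\cos^2\vartheta_t ,
\]
where $\vartheta_t$ is the angle between $a_t$ and $E$ in the inner product defined by $B_t$. At a shallow step,
\[
\|\Pi a_t\|_t\le\|\Pi a_t\|\le\frac{4\alpha}{\delta_1}\|a_t\|_t\le\tfrac12\|a_t\|_t .
\]
So $\cos^2\vartheta_t\ge\frac34$ and $d_{t+1}\le e^{-\alpha/2}d_t$. The number of shallow steps up to time $j$ is thus at most
\[
2N(r+1)\log(1+N/\delta_2^2)\le N^2/4 .
\]
It follows that $P_{j+1}\le\frac14+\frac12<1$.

By induction, these estimates hold up to $j=N^2$. At least $3N^2/4$ steps are not shallow, so $P_{N^2+1}\le\frac14+\frac12-\frac32<0$. This is impossible.
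\end{proof}

\subsection{Contraction of one step}

\begin{theorem}\label{thm:step}
Assume \eqref{eq:input} and $x\in\U$. Suppose that every vector within distance $6\sqrt\Delta$ of $\grad\varphi(y^*)$ is $(r,\sigma)$-regular, with $\sigma\le1$. Then Algorithm~\ref{alg:1} solves
\begin{equation}\label{eq:cost}
\mathcal O\big(\sigma^{-2}+r^2\log^2(rD^2/\Delta)\big)
\end{equation}
subproblems, with an absolute constant. It returns $y^+\in\X$ such that
\[
\Phi(y^+)\le\Phi(y),\qquad\Phi(y^+)-\Phi^*\le\big(1-\tfrac1{400}\big)\Delta .
\]
\end{theorem}
\begin{proof}
The function $N\mapsto N/\log(1+N/\delta_2^2)$ is increasing. Hence \eqref{eq:N} gives $N=\mathcal O(1/\delta_1+r\log(2r/\delta_2))$, which proves \eqref{eq:cost}.

Let $\pi$ be the optimal weights in Step 3, and put $\bar m=m(\pi)$. Since $\bar m\le m(y)=g(y)$, inequality \eqref{eq:up} gives $\Phi(y^+)\le\Phi(y)$. It also shows that every value of the model is at least $\Phi^*-\varphi(y)\ge g(y)-\Delta$. In particular,
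\begin{equation}\label{eq:mbar}
g(y)-\Delta\le\bar m\le g(y),\qquad m(y^*)\ge\bar m-\Delta .
\end{equation}
For $z\in\X$ and $v\in T_x\M$, define
\[
\psi_z(v)=\ip{w+v}{\xi(z)}-g(z)+\tfrac14\|v\|^2 .
\]
The point $z_t$ maximizes $\psi_z(v_t)$ over $z\in\X$, and $a_t=\nabla\psi_{z_t}(v_t)$. Also, $\min_v\psi_z(v)=-m(z)$. We will show that
\begin{equation}\label{eq:goal}
\psi_{z_t}(v_t)\le-\bar m+\Delta/400\qquad\text{for some }t .
\end{equation}

\emph{A dual point from the model.} Put $\bar v=-2\xi_\pi$. The directional derivative of $m$ at $\pi$ toward the $i$th vertex of the simplex is nonnegative. This reads
\begin{equation}\label{eq:d1}
\psi_{z_i}(\bar v)\le-\bar m\qquad\text{for all }i\ge0 .
\end{equation}
For $i=0$ we have $\xi(z_0)=0$. So \eqref{eq:mbar} and \eqref{eq:d1} give $\|\bar v\|\le2\sqrt\Delta$.

\emph{A dual point from the curvature.} Put $w^*=\Log_xy^*$ and $\xi^*=w^*-w$. Let $s\in T_x\M$ be the parallel transport of $-\grad\varphi(y^*)$ from $y^*$ to $x$, and put $v^*=s-w$. By \eqref{eq:align}, \eqref{eq:lip} and \eqref{eq:growth},
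\[
\|s-w^*\|\le6\sqrt\Delta,\qquad\|\xi^*\|\le6\sqrt\Delta,\qquad\|v^*\|\le12\sqrt\Delta .
\]
By \eqref{eq:align}, the vector $\Log_{y^*}x$ is $(r,\sigma)$-regular, and hence so is $w^*$. Let $E$ be the span of $w$ and of the subspace that Lemma~\ref{lem:reg} gives for $w^*$. Let $\Pi$ project onto $E^\perp$, so that $\Pi\xi(z)=\Pi\Log_xz$.

Fix $z\in\X$ and put $A=A_{x,y^*}(z)$. Since $0\preceq A\preceq\frac12I$,
\[
\ip s{Aw^*}\ge\tfrac12\ip{w^*}{Aw^*}-\tfrac12\ip{s-w^*}{A(s-w^*)}\ge\frac{\sigma^2}6\|\Pi\xi(z)\|^2-9\Delta .
\]
Substituting \eqref{eq:id} into \eqref{eq:opt}, we obtain
\[
g(z)\ge g(y^*)+\ip s{\xi(z)-\xi^*}+\frac{\sigma^2}6\|\Pi\xi(z)\|^2-9\Delta .
\]
Thus, in the chart at $x$, the function $g$ grows quadratically transversally to $E$. By \eqref{eq:mbar},
\[
\ip s{\xi^*}-g(y^*)=\ip{v^*}{\xi^*}+\|\xi^*\|^2-m(y^*)\le-\bar m+109\Delta .
\]
Combining the last two displays with $\frac14\|v^*\|^2\le36\Delta$ gives
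\begin{equation}\label{eq:d2}
\psi_z(v^*)\le-\bar m+154\Delta-\frac{\sigma^2}6\|\Pi\xi(z)\|^2\qquad\forall z\in\X .
\end{equation}

\emph{Proof of \eqref{eq:goal}.} Put $\theta_0=1/(800\cdot154)$ and $v^\circ=(1-\theta_0)\bar v+\theta_0v^*$. Then $\|v^\circ\|\le12\sqrt\Delta=R/2$. By \eqref{eq:d1}, \eqref{eq:d2} and the convexity of $\psi_{z_t}$,
\[
\psi_{z_t}(v^\circ)\le-\bar m+\frac\Delta{800}-\frac{\theta_0\sigma^2}6\|\Pi\xi(z_t)\|^2 .
\]
Suppose that \eqref{eq:goal} fails. Expanding the quadratic $\psi_{z_t}$ about $v_t$, we get, for every $t$,
\[
\ip{a_t}{v_t-v^\circ}=\psi_{z_t}(v_t)-\psi_{z_t}(v^\circ)+\tfrac14\|v_t-v^\circ\|^2\ge10^{-6}S_t,
\]
where
\[
S_t=\Delta+\sigma^2\|\Pi\xi(z_t)\|^2+\|v_t-v^\circ\|^2 .
\]
In particular, no $a_t$ vanishes, so Step 2 runs for all $N^2$ iterations.

Write $a_t=\xi(z_t)+\frac12(v_t-v^\circ)+\frac12v^\circ$. Using $\sigma\le1$, $\|\xi(z_t)\|\le2D$ and $\Delta\le D^2$, we find
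\[
\sigma\sqrt\Delta\,\|\Pi a_t\|\le7S_t,\qquad\frac\Delta D\|a_t\|\le9S_t .
\]
So \eqref{eq:margin} holds for all $t\le N^2$. This contradicts Lemma~\ref{lem:dil}, in which $v^\circ$ and $E$ may be chosen after the run. Hence \eqref{eq:goal} holds.

\emph{Conclusion.} For the index $t$ in \eqref{eq:goal} and every $z\in\X$,
\[
-m(z)\le\psi_z(v_t)\le\psi_{z_t}(v_t)\le-\bar m+\Delta/400 .
\]
Lemma~\ref{lem:model} therefore gives $\Phi(y^+)\le\Phi(z)+3\dist^2(y,z)+\Delta/400$. Take $z=\Exp_y(\frac1{96}\Log_yy^*)$. By the convexity of $\Phi$ and \eqref{eq:growth},
\[
\Phi(y^+)-\Phi^*\le\Big(1-\frac1{96}+\frac{48}{96^2}+\frac1{400}\Big)\Delta\le\Big(1-\frac1{400}\Big)\Delta.\qedhere
\]
\end{proof}

\section{Accelerated conditional gradient method}\label{sec:acc}

We return to problem \eqref{eq:prob} under Assumptions~\ref{as:1}--\ref{as:3}. Put
\[
\bar L=\max\{L,\ G/\rho\}.
\]
Let $\mu\in[0,\bar L]$ satisfy
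\begin{equation}\label{eq:qg}
F(z)-F^*\ge\frac\mu2\dist^2(z,\X^*)\qquad\forall z\in\X .
\end{equation}
The choice $\mu=0$ is always allowed. The method is given $D$, $\Delta_0$, $\mu$ and the constants in the assumptions.

To state it, divide $F$ by $4\bar L$. This divides $L,G,\sigma,\beta,\Delta_0,\mu$ and $\epsilon$ by $4\bar L$, and it only rescales the vector in \eqref{eq:sub}. After this normalization, replace $\sigma$ by $\min\{\sigma,1\}$. We then have
\begin{equation}\label{eq:norm}
L\le\bar L=\tfrac14,\qquad\beta<G\le\rho/4 .
\end{equation}
The inequality $\beta<G$ holds because regular vectors are nonzero. Write $e(z)=4(F(z)-F^*)$.

\begin{algo}[Accelerated shifted CG method, normalized form]\label{alg:2}\leavevmode

\noindent\textbf{Step 0. Warm start.} Put $\Gamma=\min\{\beta^2/49,\ \Delta_0,\ D^2/400\}$. From any point of $\X$, run $\lceil2D^2/\Gamma\rceil$ iterations of~\cite[Algorithm 1]{CF} with the exponential map and step sizes $2/(k+2)$. Call the result $x^0$.

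\noindent\textbf{Step 1. Begin a stage.} If $\Gamma/4\le\epsilon$, return $x^0$. Otherwise, set $x^{-1}=x^0$ and
\[
\tau=\max\Big\{\frac{\sqrt\Gamma}D,\sqrt{\frac\mu{2\bar L}}\Big\},\qquad\theta=1-\tau,\qquad J=\Big\lceil\frac{32}\tau\Big\rceil,\qquad\nu=\frac\Gamma{96JD}.
\]

\noindent\textbf{Step 2. Inertial iterations.} For $k=0,\dots,J-1$, put
\[
q^k=\Exp_{x^k}(-\theta\Log_{x^k}x^{k-1}),\qquad\varphi_k=f+\tfrac18\dist^2(\cdot,q^k).
\]
Start from $y=x^k$ and $\Delta=\Gamma$. While $\Delta>\nu^2$, apply Algorithm~\ref{alg:1} to $\Phi_k=\varphi_k+g$ and replace $(y,\Delta)$ by $(y^+,\frac{399}{400}\Delta)$. Then set $x^{k+1}=y$.

\noindent\textbf{Step 3. Restart.} Replace $(x^0,\Gamma)$ by $(x^J,\Gamma/2)$ and go to Step 1.
\end{algo}

\begin{lemma}\label{lem:stage}
Suppose that a stage starts with $e(x^0)\le\Gamma$. Then all its base points belong to $\U$, and $e(x^J)\le\Gamma/2$.
\end{lemma}
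\begin{proof}
Put
\[
d_k=\dist(x^k,x^{k-1}),\qquad W_k=e(x^k)+\tfrac12d_k^2,\qquad\eta=12D\nu=\frac\Gamma{8J}.
\]
We prove by induction that $W_k\le\Gamma+k\eta$. This holds for $k=0$. Assume it for some $k<J$, so that $W_k\le2\Gamma$.

\emph{The inner iterations are valid.} We have $\dist(q^k,x^k)\le2\sqrt\Gamma\le D/10$. By \eqref{eq:A} and \eqref{eq:norm}, $\varphi_k$ is $\frac18$-strongly convex on $\X$ and has a $\frac12$-Lipschitz gradient.

Every $y\in\X$ with $\Phi_k(y)\le\Phi_k(x^k)$ satisfies $e(y)+\frac12\dist^2(y,q^k)\le W_k\le2\Gamma$. Hence
\begin{equation}\label{eq:near}
\begin{gathered}
y\in\X_0,\qquad\dist(y,q^k)\le2\sqrt\Gamma,\\
\|\grad\varphi_k(y)-\grad f(y)\|\le\tfrac12\sqrt\Gamma,\qquad\|\grad\varphi_k(y)\|\le\rho/2 .
\end{gathered}
\end{equation}
This applies to the minimizer $y^*$ of $\Phi_k$. Since $7\sqrt\Gamma\le\beta$, Assumption~\ref{as:2} shows that every vector within $6\sqrt\Gamma$ of $\grad\varphi_k(y^*)$ is $(r,\sigma)$-regular. Also, $\Phi_k(x^k)-\Phi_k(y^*)\le W_k/4\le\Gamma$.

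Consider an inner iterate $y$ with $\Phi_k(y)\le\Phi_k(x^k)$ and $\Phi_k(y)-\Phi_k(y^*)\le\Delta\le\Gamma$. Then \eqref{eq:input} holds. It remains to check that $x=\Exp_y(\grad\varphi_k(y))$ lies in $\U$. Under Assumption~\ref{as:3}(a), this follows from \eqref{eq:near}.

Under Assumption~\ref{as:3}(b), the point $y^*$ lies in a closed ball of radius $\rho$ contained in $\X$, and it minimizes $\varphi_k$ on that ball. Put $u=\grad\varphi_k(y^*)$. Since the zero vector is not regular, $6\sqrt\Gamma<\|u\|\le\rho/2$. Thus $y^*$ lies on the boundary of the ball, and $u$ points toward its center. By the triangle inequality, the ball of radius $\|u\|$ about $\Exp_{y^*}u$ is contained in $\X$. Now \eqref{eq:align} gives
\[
\dist(x,\Exp_{y^*}u)\le\|\Log_{y^*}x-u\|\le6\sqrt\Delta<\|u\| ,
\]
so $x\in\X$.

Theorem~\ref{thm:step} therefore applies to each inner iteration in turn. We conclude that $x^{k+1}$ satisfies \eqref{eq:near} and
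\begin{equation}\label{eq:inexact}
\Phi_k(x^{k+1})\le\Phi_k(y^*)+\nu^2,\qquad\dist(x^{k+1},y^*)\le4\nu .
\end{equation}

\emph{A proximal inequality.} For $z\in\X$, \eqref{eq:opt} and the convexity of $f$ give
\[
e(z)\ge e(y^*)+\ip{\Log_{y^*}q^k}{\Log_{y^*}z}\ge e(y^*)+\tfrac12\dist^2(y^*,z)-\tfrac12\dist^2(q^k,z).
\]
The second inequality is the convexity of $\frac12\dist^2(\cdot,z)$ on the geodesic from $y^*$ to $q^k$, which stays within $1.1D$ of $z$.

By \eqref{eq:inexact}, replacing $y^*$ by $x^{k+1}$ raises $e$ by at most $4\nu^2+4D\nu$. It raises $\frac12\dist^2(\cdot,z)$ by at most $4D\nu$. Since $\nu\le D$,
\begin{equation}\label{eq:prox}
e(x^{k+1})+\tfrac12\dist^2(x^{k+1},z)\le e(z)+\tfrac12\dist^2(q^k,z)+\eta\qquad\forall z\in\X .
\end{equation}
Taking $z=x^k$ and using $1-\theta^2\ge\tau$ gives
\begin{equation}\label{eq:energy}
W_{k+1}\le W_k-\frac\tau2d_k^2+\eta .
\end{equation}
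This completes the induction. It also gives
\begin{equation}\label{eq:sumd}
\sum_{k=0}^{J-1}d_k^2\le4\Gamma/\tau,\qquad d_J^2\le4\Gamma .
\end{equation}

\emph{The gap is halved.} Let $x^*\in\X^*$ be nearest to $x^0$, and put $h_k=\frac12\dist^2(x^k,x^*)$. The diameter bound and \eqref{eq:qg} imply $\tau^2h_0\le\Gamma/2$.

The points $x^{k-1}$, $x^k$ and $q^k$ lie on one geodesic of speed $d_k$, at times $-1$, $0$ and $\theta$. Since $H\preceq I$,
\[
\tfrac12\dist^2(q^k,x^*)\le h_k+\theta(h_k-h_{k-1})+\tfrac12\theta(1+\theta)d_k^2 .
\]
Insert this into \eqref{eq:prox} with $z=x^*$, and sum over $k$. We obtain
\[
\sum_{k=1}^Je(x^k)\le\tau h_0+\theta h_{J-1}-h_J+\sum_{k=0}^{J-1}d_k^2+J\eta .
\]
The triangle inequality and $(a+b)^2\le a^2/\theta+b^2/\tau$ give $\theta h_{J-1}-h_J\le d_J^2/(2\tau)$. With \eqref{eq:sumd}, it follows that $\sum_{k=1}^JW_k\le12\Gamma/\tau$.

By \eqref{eq:energy}, $W_J\le W_k+\Gamma/8$ for each $k\le J$. Therefore
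\[
e(x^J)\le W_J\le\frac{12\Gamma}{J\tau}+\frac\Gamma8\le\frac\Gamma2.\qedhere
\]
\end{proof}

We state the main result in the original units.

\begin{theorem}\label{thm:main}
Let $\M$ have sectional curvature in $[0,K]$, let $D$ satisfy \eqref{eq:D}, and let Assumptions~\ref{as:1}--\ref{as:3} hold. For $\epsilon>0$, put
\[
\Lambda=\log\Big(2+\frac{r\bar LD^2}\epsilon\Big),\qquad
T=\frac{\bar L^2}{\sigma^2}+r^2\Lambda^2,\qquad
N_0=1+\frac{\bar L^2D^2}{\beta^2}+\frac{\bar LD^2}{\Delta_0}.
\]
Algorithm~\ref{alg:2} uses only base points in $\U$ and returns $z\in\X$ with $F(z)-F^*\le\epsilon$. The number of subproblems, gradients of $f$ and values of $g$ is
\begin{itemize}
\item[(1)] $\mathcal O\big(N_0+T\Lambda\sqrt{\bar LD^2/\epsilon}\,\big)$;
\item[(2)] $\mathcal O\big(N_0+T\Lambda^2\sqrt{\bar L/\mu}\,\big)$, if \eqref{eq:qg} holds with $\mu\in(0,\bar L]$.
\end{itemize}
The implied constants are absolute.
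\end{theorem}
\begin{proof}
By~\cite[Theorem 4.4]{CF} and its proof, $k$ iterations of the warm start give $F-F^*\le2LD^2/k$. So Step 0 costs $\mathcal O(N_0)$ and ends with $e(x^0)\le\Gamma$. By Lemma~\ref{lem:stage}, this inequality holds whenever Step 1 is reached. This proves the claims about the output and the base points.

A stage is executed only if $\Gamma>\epsilon/\bar L$. In each stage, $J\le33D/\sqrt\Gamma$, and hence $D^2/\nu^2=\mathcal O((D^2/\Gamma)^3)$. Each inertial iteration therefore runs Algorithm~\ref{alg:1} $\mathcal O(\Lambda)$ times. By \eqref{eq:cost}, each run costs $\mathcal O(T)$.

The bounds $33D/\sqrt\Gamma$ form a geometric sequence with sum $\mathcal O(\sqrt{\bar LD^2/\epsilon})$, which proves (1). If $\mu>0$, each of the $\mathcal O(\Lambda)$ stages has $J=\mathcal O(\sqrt{\bar L/\mu})$, which proves (2).
\end{proof}

\begin{remark}
Take $f=\frac L2\dist^2(\cdot,q)$ with $q\in\U$. Then \eqref{eq:qg} holds with $\mu=L/2$. Whenever Assumptions~\ref{as:2} and~\ref{as:3} hold for this $f$, part (2) computes the proximal point of $g$ over $\X$ with a number of CG subproblems that is polylogarithmic in $1/\epsilon$.
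\end{remark}

\section{Application to specific manifolds}\label{sec:ex}

\subsection{Stiefel, Grassmann and positively curved manifolds}

Equip the orthogonal group $O(n)$ with the bi-invariant metric whose squared norm is $\frac12\|\cdot\|_F^2$. Its quotients $\operatorname{St}(p,n)$ and $\operatorname{Gr}(p,n)$ inherit their canonical metrics~\cite{EAS}. We represent their points by $n\times p$ matrices $Y$ with orthonormal columns, and write a tangent vector as $V=Y\Omega+Y_\perp B$. Here $\Omega$ is skew-symmetric, and $\Omega=0$ on the Grassmann manifold. The horizontal lift of $V$ at $[Y,Y_\perp]$ is represented by
\[
\widehat V=\begin{pmatrix}\Omega&-B^T\\B&0\end{pmatrix},\qquad\|V\|^2=\tfrac12\|\Omega\|_F^2+\|B\|_F^2 .
\]
Both manifolds have sectional curvature in $[0,2]$~\cite{ZS} and injectivity radius at least $\pi/2$~\cite{AM,BZA}. So \eqref{eq:D} allows $D=1/\sqrt2$ for all $n$ and $p$. We write $s_{\min}$ for the $p$th largest singular value, and $\mathcal R$ for the curvature tensor.

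\begin{proposition}\label{prop:ex}
Let $v\ne0$ be a tangent vector at a point of $\U$.
\begin{itemize}
\item[(1)] If the sectional curvature is at least $\kappa>0$, then $v$ is $(1,\sqrt{\kappa/3}\,\|v\|)$-regular.
\item[(2)] If $\M$ is a symmetric space and the $(r+1)$st smallest eigenvalue $\lambda$ of $\mathcal R(\cdot,v)v$ is positive, then $v$ is $(r,\sqrt{\lambda/3})$-regular.
\item[(3)] Let $\M$ be $\operatorname{St}(p,n)$ or $\operatorname{Gr}(p,n)$ with $n\ge2p$, and let $v=V$ be tangent at $Y$. If $s=s_{\min}((I-YY^T)V)>0$, then $v$ is $(2p^2,s/\sqrt{12})$-regular.
\end{itemize}
\end{proposition}
\begin{proof}
Let $y,z\in\U$, $u=\Log_yz$ and $c(t)=\Exp_y(tu)$. Extend $v\in T_y\M$ to a parallel field $v(t)$ along $c$. The curve $t\mapsto\Exp_{c(t)}(\alpha(1-t)v(t))$ joins $\Exp_y(\alpha v)$ to $z$. Its energy is at least $\frac12\dist^2(\Exp_y(\alpha v),z)$, with equality at $\alpha=0$. The second variation formula therefore gives
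\begin{equation}\label{eq:index}
\ip{A_y(z)v}{v}\ge\int_0^1(1-t)^2\ip{\mathcal R(v(t),\dot c)\dot c}{v(t)}\,dt .
\end{equation}

(1) The right-hand side is at least $\frac\kappa3\|v\|^2\dist^2(u,\R v)$. Take $E_t=\R\dot\gamma(t)$ in Definition~\ref{def:reg}.

(2) The curvature tensor is parallel, so the right-hand side equals $\frac13\ip{\mathcal R(u,v)v}{u}$. Take for $E_t$ the sum of the eigenspaces of $\mathcal R(\cdot,\dot\gamma)\dot\gamma$ with eigenvalues below $\lambda$. This field is parallel, contains $\dot\gamma$, and has dimension at most $r$.

(3) Make the same variation of the horizontal lift of $c$ in $O(n)$. Projection does not increase energy, and it preserves the energy of the horizontal lift. So \eqref{eq:index} also holds with the curvature of $O(n)$ on its right-hand side. That curvature tensor is parallel and is given by one quarter of the squared norm of the commutator. Hence
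\[
\ip{A_Y(z)V}{V}\ge\tfrac1{24}\big\|[\widehat V,\widehat u]\big\|_F^2 .
\]
Write $u=Y\Omega'+Y_\perp C$. The lower right block of the commutator is the skew-symmetric matrix $CB^T-BC^T$. Let $Q$ project onto the orthogonal complement of the column space of $B$. Then $Q(CB^T-BC^T)(I-Q)=QCB^T$, and so
\[
\ip{A_Y(z)V}{V}\ge\tfrac1{12}\|QCB^T\|_F^2\ge\frac{s^2}{12}\|QC\|_F^2 .
\]

Let $\mathcal V\subseteq\R^n$ be the $2p$-dimensional span of the columns of $Y$ and $V$. Let $\mathcal N\subseteq\M$ consist of the points whose columns lie in $\mathcal V$. Then $\dim\mathcal N\le2p^2$ and $\|QC\|_F=\dist(u,T_Y\mathcal N)$.

The reflection of $\R^n$ in $\mathcal V$ induces an isometry of $\M$, and $\mathcal N$ is a component of its fixed set. So $\mathcal N$ is totally geodesic. It contains $\gamma(t)=\Exp_Y(tV)$, and $E_t=T_{\gamma(t)}\mathcal N$ is parallel along $\gamma$.

In the frame $[Y,Y_\perp]e^{t\widehat V}$, the velocity $\dot\gamma(t)$ is represented by the same matrix $\widehat V$. Thus $s$ is constant along $\gamma$, and the columns of $\gamma(t)$ and $\dot\gamma(t)$ still span $\mathcal V$. The estimate therefore holds along $\gamma$, as Definition~\ref{def:reg} requires.
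\end{proof}

\begin{corollary}\label{cor:main}
Let \eqref{eq:D} and Assumptions~\ref{as:1} and~\ref{as:3} hold, and let $\beta>0$. The conclusions of Theorem~\ref{thm:main} hold in each of the following cases.
\begin{itemize}
\item[(1)] The sectional curvature lies in $[\kappa,K]$ with $\kappa>0$, and $\|\grad f\|\ge2\beta$ on $\X_0$. Here $r=1$ and
\[
T=\mathcal O\big(\bar L^2/(\kappa\beta^2)+\Lambda^2\big).
\]
\item[(2)] $\M$ is $\operatorname{St}(p,n)$ or $\operatorname{Gr}(p,n)$ with the canonical metric and $n\ge2p$, and
\[
s_{\min}\big((I-YY^T)\grad f(Y)\big)\ge2\beta\qquad\forall Y\in\X_0 .
\]
Here $r=2p^2$ and
\[
T=\mathcal O\big(\bar L^2/\beta^2+p^4\Lambda^2\big).
\]
\end{itemize}
\end{corollary}
\begin{proof}
The functions $v\mapsto\|v\|$ and $V\mapsto s_{\min}((I-YY^T)V)$ are $1$-Lipschitz on each tangent space. So Assumption~\ref{as:2} follows from Proposition~\ref{prop:ex}, with $\sigma^2=\kappa\beta^2/3$ and $\sigma^2=\beta^2/12$, respectively.
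\end{proof}

Part (1) needs no symmetry of $\M$ and no bound on the derivatives of its curvature.

\subsection{Comparison with the Euclidean case}

In $\R^n$ we have $A=0$, so on a full-dimensional set Assumption~\ref{as:2} requires $r\ge n$. The following adaptation of the argument in~\cite{Jaggi,Lan} shows that an interior solution and a nonvanishing gradient give no acceleration there.

\begin{proposition}\label{prop:flat}
Let $k\ge1$ and $n\ge3k+1$. Let $\X$ be the ball of radius $2$ about the origin in $\R^n$, and let $f(z)=\frac12\|z\|^2+3z_1$. Consider a deterministic method that makes at most $k$ queries, each a subproblem or a value of $g$. There are a convex lower semicontinuous $g\colon\X\to\R$ and valid answers for which its output $\hat z\in\X$ satisfies
\[
F(\hat z)-F^*\ge\frac1{4k}.
\]
Moreover, $F$ is $1$-strongly convex, $1\le\|\nabla f\|\le5$ on $\X$, and Assumption~\ref{as:3}(a) holds with $\U=\X$, $\rho=1$ and $\Delta_0=\frac14$.
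\end{proposition}
\begin{proof}
For orthonormal vectors $b_1,\dots,b_{2k}$, let $h$ be the largest convex function on $\X$ with $h\le0$ and $h(b_i)\le-4$ for all $i$. It is lower semicontinuous, takes values in $[-4,0]$, and has conjugate
\[
h^*(v)=\max\Big\{2\|v\|,\ 4+\max_i\ip v{b_i}\Big\}.
\]
Put $g(z)=h(z)-3z_1$, so that $F=\frac12\|\cdot\|^2+h$. Each subproblem amounts to maximizing $\ip vz-h(z)$ for a vector $v$ known to the method.

At query $j$, choose $b_j$ orthogonal to the earlier $b_i$, and to all such vectors $v$ and evaluation points so far, including the current one. Later vectors $b_i$ will satisfy the same conditions. A subproblem can then be answered by one of $b_1,\dots,b_j$ or by $2v/\|v\|$. By orthogonal invariance, a requested value of $h$ does not depend on the later choices. After the last query, choose $b_{k+1},\dots,b_{2k}$ orthogonal to $\hat z$ as well. The dimension permits all these choices.

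For $v=-\frac1k\sum_{i=1}^{2k}b_i$, we have $h^*(v)=4-1/k$. Hence
\[
F(\hat z)\ge\tfrac12\|\hat z\|^2-\frac1k\sum_{i=1}^k\ip{b_i}{\hat z}-4+\frac1k\ge-4+\frac1{2k}.
\]
Evaluating $F$ at the average of the $b_i$ gives $F^*\le-4+1/(4k)$. This proves the lower bound. Finally, $F(z)\le F^*+\frac14$ implies $\|z\|\le1$, which gives Assumption~\ref{as:3}(a). The remaining properties follow from the form of $f$.
\end{proof}

\section{Conclusion and future works}\label{sec:end}

For convex composite problems with a nondegenerate gradient, and under the diameter and base point conditions above, CG subproblems give the complexity $\widetilde{\mathcal O}(1/\sqrt\epsilon)$ familiar from accelerated proximal methods. This holds on all positively curved manifolds and on canonical Stiefel and Grassmann manifolds. The bounds depend on the number $r$ of directions in which the curvature against the gradient is small, rather than on the dimension. Proposition~\ref{prop:flat} shows that some dependence on $r$ is necessary.

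These are oracle complexity results with large constants, and we make no claim about practical speed. They do not cover the particular momentum iteration of~\cite{CF}, nonconvex sparse PCA problems, or other retractions such as the polar one. They also exclude the Euclidean metric on the Stiefel manifold when it has negative sectional curvatures. It would be interesting to determine the complexity in variable curvature without Assumption~\ref{as:2} or~\ref{as:3}, and to find the best dependence on $p$.

\end{document}
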